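# The Optimal Conjugacy Error of Stabilizing Latent Models with Fewer Coordinates than Non-Stable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov certificate computed in a latent space transfers to the original system with a loss proportional to the conjugacy error of the latent model. We determine how small this closed-loop error can be when the latent dimension exceeds the number of inputs but is below the number of non-stable modes. We treat smooth continuous-time plants with controllable linearization, on a compact trapping region of a smooth exponentially stabilizing feedback. The encoder gain, controller gain and closed-loop transient obey fixed, sufficiently generous bounds. In this setting, the least error attainable with $\Lambda$-Lipschitz latent dynamics is $e^{-\Theta(\Lambda)}$. Zero error is attainable in a given continuity class of latent dynamics exactly when that class fails Osgood's uniqueness condition, using Lipschitz encoders that are $C^1$ away from the equilibrium. In particular, every such single-input plant has an exact two-dimensional Hölder latent model whose quadratic Lyapunov function certifies exponential stability of the full state. For linear encoders and encoders of bounded curvature, the error decays at best polynomially in $\Lambda$. The cartpole with two latent coordinates lies in this regime.

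## I. Introduction

Latent models promise to make stability verification affordable by moving it to a small space. Lutkus, Wang, Lindemann and Tu [1] gave this approach a rigorous basis. Suppose that the encoded closed-loop dynamics agree with a latent vector field up to a *conjugacy error* $\gamma$. They show that an $L$-Lipschitz latent Lyapunov function $V$ with decay rate $\rho$ then certifies attraction to the set $\{V\circ E\le L\gamma/\rho\}$, where $E$ is the encoder. They demonstrate this on a cartpole, which they stabilize through two latent coordinates.

The strength of this guarantee is set by $\gamma$, which [1] treats as given. Yet $\gamma$ is constrained by the plant. For a linear plant with $n_+$ non-stable modes, exact linear latent models that support stabilization need $n_+$ coordinates [2]. The cartpole has $n_+=3$, so the example in [1] already lies below this threshold. We therefore ask: *with fewer than $n_+$ latent coordinates, how small can the conjugacy error of a stabilizing design be?*

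The answer depends on how fast the latent dynamics can separate two trajectories. If the latent vector field has modulus of continuity $\omega$, the relevant quantity is the separation time $\int_0^1 ds/(\omega(s)+\gamma)$. We consider smooth continuous-time plants with $n_u$ inputs and controllable linearization, on a compact trapping region, under the gain and decay bounds of Section II. Our contributions are as follows.

1. Below dimension $n_+$, the separation time of every stabilizing design is bounded by a constant (Theorem 1).
2. Conversely, every sufficiently small separation time is realized, up to constant factors in $\omega$ and $\gamma$, with only $n_u+1$ coordinates (Theorem 3). This construction is our main result. In dimensions $n_u<n_z<n_+$ it gives the optimal error $e^{-\Theta(\Lambda)}$ and the exact regularity threshold for zero error (Corollary 1).
3. Below dimension $n_+$, linear encoders and encoders of bounded curvature achieve at best polynomial decay in $\Lambda$ (Theorem 2).

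As in [1], conjugacy refers to the closed loop. Our constants depend on the plant, and our construction uses knowledge of its dynamics.

### A. Related Work

*Latent stabilization.* The closest dimension bound is due to Lutkus, Lindemann and Tu [2, Props. 3.3–3.5]. For discrete-time linear plants, they show that a detectable linear encoder with exact latent dynamics for all inputs needs $n_+$ coordinates, and that $n_+$ suffice. Designs on the unstable subspace or manifold appear in [3], [4]. The role of detectability is studied in [5] for stabilization and in [6] for safety. To our knowledge, the attainable error below $n_+$ has not been determined before.

*Topological obstructions.* The Borsuk–Ulam theorem is a standard way to bound reconstruction error from below [7], and Kvalheim and Sontag [8] apply it to autoencoders. We borrow this step and combine it with the Osgood–Bihari comparison argument [9], [10]. Our problem has no decoder, so the obstruction must come from stabilization itself.

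*Non-uniqueness and universality.* Lavrentieff [11] and Hartman [12] constructed continuous scalar equations with non-unique solutions through every point. Rubel [13] glued flat steps together to approximate arbitrary functions by solutions of one implicit equation. Our construction draws on these ideas, and on the staggered families of intervals in Kolmogorov's superposition theorem [14]. We additionally need an optimal modulus of continuity, and we need the resulting signals to be generated by a static state feedback.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\partial$ for Jacobians. Positive constants $c,C$, including those implicit in $O(\cdot)$, may change from line to line. They depend only on the data in Assumption 1 and, in lower bounds, on the constant $K$ of Definition 1.

## II. Problem Formulation

Consider $\dot x=f(x,u)$ with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$. Let $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$. Let $\mathcal N$ be the real invariant subspace of $A$ belonging to the eigenvalues with nonnegative real part, and put $n_+=\dim\mathcal N$.

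**Assumption 1.** The map $f$ is smooth, $f(0,0)=0$, and $(A,B)$ is controllable. The set $\mathcal X$ is the closure of a bounded open neighborhood of $0$ with smooth boundary $\Sigma$. There is a smooth feedback $\kappa$ with $\kappa(0)=0$ such that $F(x)=f(x,\kappa(x))$ points strictly inward on $\Sigma$, $\partial F(0)$ is Hurwitz, and every trajectory of $F$ in $\mathcal X$ converges to $0$.

When $(A,B)$ is controllable, a suitable small ellipsoid always serves as $\mathcal X$. The assumption also allows large sets, such as compact sublevel sets of a full-state Lyapunov function.

A *design* of dimension $n_z$ consists of an encoder $E:\mathcal X\to\mathbb R^{n_z}$, a controller $\pi:\mathbb R^{n_z}\to\mathbb R^{n_u}$, and a latent closed-loop field $g:\mathbb R^{n_z}\to\mathbb R^{n_z}$. The field $g$ is called $f_z^{(\pi)}$ in [1]. The true closed loop is $f^{(\pi)}(x)=f(x,\pi(E(x)))$.

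**Definition 1 (Admissible Design).** For $K\ge1$, a design is *$K$-admissible* if:

(i) $E$ is $K$-Lipschitz and is $C^1$ on $\mathcal X\setminus\{0\}$, $\pi$ is $1$-Lipschitz, $E(0)=0$ and $\pi(0)=0$;

(ii) $\mathcal X$ is forward invariant for $f^{(\pi)}$, and its trajectories satisfy $\|x_t\|\le Ke^{-t/2}\|x_0\|$;

(iii) $g$ is continuous, $g(0)=0$, and $\langle\nabla V,g\rangle\le-V$ for some positive definite quadratic form $V$.

Condition (i) fixes the scale of the latent space. Without it, one could shrink the error just by shrinking $E$ and amplifying $\pi$.

## III. Measures of Conjugacy and Regularity

We use the forward conjugacy error of [1, Def. 1].

**Definition 2 (Conjugacy Error).** A design is *$\gamma$-conjugate* if
$$\|\partial E(x)f^{(\pi)}(x)-g(E(x))\|\le\gamma\qquad\text{for all }x\in\mathcal X\setminus\{0\}.$$

**Definition 3 (Separation Time).** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. A map $g$ *has modulus* $\omega$ if $\|g(z)-g(z')\|\le\omega(\|z-z'\|)$ for all $z,z'$. For $\gamma\ge0$, the *separation time* is
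$$\tau(\omega,\gamma)=\int_0^1\frac{ds}{\omega(s)+\gamma}.$$

Osgood's condition is $\tau(\omega,0)=\infty$. It holds for Lipschitz moduli and fails for the Hölder moduli $s+s^\alpha$, $0<\alpha<1$. In the Lipschitz case $\omega(s)=\Lambda s$,
$$\tau(\omega,\gamma)=\Lambda^{-1}\log(1+\Lambda/\gamma).\tag{1}$$
We often use the consequence of concavity that $\omega(\lambda s)\le\lambda\omega(s)$ for $\lambda\ge1$.

## IV. Lower Bounds on the Conjugacy Error

### A. Results for General Encoders

Two nearby states that differ along $\mathcal N$ cannot both be stabilized by nearly the same input signal.

**Lemma 1 (Input Separation).** *There are $T,c_0>0$ and $r_0\in(0,1]$ such that $\mathcal X$ contains the ball of radius $r_0$ and the following holds for every $K$-admissible design. If $x_0\in\mathcal N$, $\|x_0\|=r\le r_0$ and $x_0'\in\{0,-x_0\}$, then the closed-loop inputs satisfy $\max_{t\le T}\|u_t-u_t'\|\ge c_0r$.*

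*Proof.* On $\mathcal N$ we have $\|e^{At}x\|\ge ce^{-t/4}\|x\|$ for $t\ge0$. Choose $T$ so that $ce^{-T/4}\ge4Ke^{-T/2}$. Both trajectories and both inputs are $O(r)$, so
$$x_T-x_T'=e^{AT}(x_0-x_0')+\int_0^Te^{A(T-s)}B(u_s-u_s')\,ds+O(r^2).$$
The left side has norm at most $2Ke^{-T/2}r$. The first term on the right has norm at least $4Ke^{-T/2}r$. For small $r_0$, the integral therefore has norm at least $Ke^{-T/2}r$. ∎

**Theorem 1 (Bounded Separation Time).** *Under Assumption 1, every $K$-admissible design with $n_z<n_+$ has the following properties.*

*(a) There are two trajectories with $E(x_0)=E(x_0')$ and $\max_{t\le T}\|E(x_t)-E(x_t')\|\ge c_0r_0$.*

*(b) If the design is $\gamma$-conjugate and $g$ has modulus $\omega$, then $\tau(\omega,\gamma)\le C$.*

*Proof.* By the Borsuk–Ulam theorem, a continuous map from a sphere in $\mathbb R^{n_+}$ to $\mathbb R^{n_z}$, with $n_z<n_+$, identifies two antipodal points. Apply this to $E$ on the sphere of radius $r_0$ in $\mathcal N$. Since $\pi$ is $1$-Lipschitz, Lemma 1 gives (a).

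For (b), let $d_t=\|E(x_t)-E(x_t')\|$. Neither trajectory reaches $0$, because $f^{(\pi)}$ is Lipschitz. For any $\gamma'>\gamma$,
$$d_t\le y_t:=\int_0^t\big(\omega(d_s)+2\gamma'\big)\,ds,\qquad \dot y_t\le\omega(y_t)+2\gamma'.$$
Put $a=\min(c_0r_0,1)$. Then $y_T\ge a$, so $\int_0^a ds/(\omega(s)+2\gamma')\le T$. The integrand is nonincreasing, which gives $\tau(\omega,\gamma')\le2T/a$. Now let $\gamma'\downarrow\gamma$. ∎

**Remark 1 (Multi-Step Losses and Discrete Time).** By (a), any predictor of $E(x_t)$ from $E(x_0)$ has worst-case error at least $c_0r_0/2$ on $[0,T]$, whatever its regularity. The proof of (a) also works in discrete time, with geometric decay in (ii) and with $n_+$ counting the eigenvalues of modulus at least one. In discrete time, exact conjugacy keeps equal codes equal forever. It is therefore impossible below $n_+$ for every latent map.

### B. Results for Linear and Bounded-Curvature Encoders

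Encoders that are nearly linear at the equilibrium face a further, algebraic obstruction.

**Lemma 2 (Almost Invariant Kernels).** *Let $k<n_+$ and $c_1>0$. There is $c_2>0$, depending only on $A,K,T,c_1$, with the following property. Suppose that $J\in\mathbb R^{k\times n_x}$ satisfies $\|J\|\le K$ and*
$$\max_{t\le T}\|Je^{At}x\|\ge c_1\|x\|\qquad\text{for all }x\in\mathcal N.\tag{2}$$
*If $\|JAx\|\le\lambda\|Jx\|+\eta\|x\|$ for all $x$, where $\lambda\ge1$ and $\eta>0$, then $\eta\ge c_2\lambda^{1-k}$.*

*Proof.* Suppose instead that $\eta\lambda^{k-1}\to0$ along a sequence of such triples $(J,\lambda,\eta)$. Let $s_1\ge\dots\ge s_k$ be the singular values of $J$, and put $s_{k+1}=0$. Pass to a subsequence along which $J$ and an orthonormal basis of right singular vectors converge, and each ratio $s_i/(\eta\lambda^{k-i})$ converges in $[0,\infty]$.

Let $j\le k$ be the largest index whose ratio tends to infinity, with $j=0$ if there is none. Let $W$ be the span of the right singular vectors with index above $j$. Then $s_{j+1}\to0$, and for unit vectors $x\in W$,
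$$\|JAx\|\le\lambda s_{j+1}+\eta=O(\eta\lambda^{k-j})$$
along the subsequence. If $j\ge1$, this gives $\operatorname{dist}(Ax,W)\le\|JAx\|/s_j\to0$. If $j=0$, then $W=\mathbb R^{n_x}$.

In both cases the limit of $W$ is $A$-invariant and is annihilated by the limit of $J$. Its codimension is $j<n_+$, so it contains a nonzero vector of $\mathcal N$. This contradicts (2), which passes to the limit. ∎

**Theorem 2 (Polynomial Lower Bounds).** *Under Assumption 1, consider a $K$-admissible, $\gamma$-conjugate design with $n_z<n_+$ and with $\Lambda$-Lipschitz $g$, where $\Lambda\ge1$.*

*(a) If $E$ is $C^1$ and $\|\partial E(x)-\partial E(0)\|\le H\|x\|$ with $H\ge1$, then $\gamma\ge c\Lambda^{1-2n_z}/H$.*

*(b) If $f$ and $E$ are linear, then $\gamma\ge c\Lambda^{1-n_z}$.*

*Proof.* Let $J=\partial E(0)$. For $\|x_0\|=r\to0$, uniformly on $[0,T]$,
$$\|u_t\|\le\|Jx_t\|+o(r)\le\|Je^{At}x_0\|+C\int_0^t\|u_s\|\,ds+o(r).$$
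Apply Grönwall's inequality and Lemma 1 with $x_0'=0$, and let $r\to0$ along a ray in $\mathcal N$. This proves (2), with $c_1$ independent of the design.

In case (a), for $\|x\|\le r_0$ we have $\|E(x)-Jx\|\le H\|x\|^2$ and
$$\partial E(x)f^{(\pi)}(x)=JAx+JB\pi(E(x))+O(H\|x\|^2).$$
Put $\lambda=\Lambda+K\|B\|$. Since $g(0)=0$, conjugacy gives
$$\|JAx\|\le\lambda\|Jx\|+\gamma+C\Lambda H\|x\|^2.$$
Evaluate this on the sphere $\|x\|=r$ and extend by homogeneity. Lemma 2 yields
$$\gamma/r+C\Lambda Hr\ge c\Lambda^{1-n_z}.$$
Taking $r$ to be a small constant multiple of $\Lambda^{-n_z}/H$ proves (a). In case (b) there are no quadratic terms, and Lemma 2 applies with every $\eta>\gamma/r_0$. ∎

## V. Latent Designs with $n_u+1$ Coordinates

We now prove a converse to Theorem 1(b). One latent coordinate will be a clock, and the others will be the control input itself. The rate of change of the input must then be determined by the clock and the input alone.

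We arrange this by replacing each nominal input signal with a nearby solution of one fixed scalar equation. Solutions of this equation repeatedly merge and split, and at each split the plant state selects the branch. We then show that a static feedback generates all of these signals.

### A. A Common Equation for the Input Signals

Fix a smooth $1$-periodic function $b\ge0$, supported in $\mathbb Z+[-\frac18,\frac18]$, with $\sum_{i=0}^4b(s-i/5)=5$. To obtain one, take a periodic bump that is positive on $(-\frac18,\frac18)$ and divide it by the mean of its five translates. Then $\int_0^1b=1$.

Let $0<\delta\le\frac12$ be such that $h=\delta^2$ is the reciprocal of an integer. For $j\in\mathbb Z$, define the staircases
$$q_j(w)=\delta\Big(\frac{2j}5+\int_0^{w/\delta-2j/5}b(s)\,ds\Big).$$
They have three properties.

- **(Q1)** $|q_j(w)-w|\le\delta$, $\;0\le q_j'\le5$, and $|q_j''|\le C/\delta$.
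- **(Q2)** The supports of $q_j'$ and $q_{j+1}'$ are at distance at least $(\frac25-\frac14)\delta>\delta/10$.
- **(Q3)** $q_j'+\dots+q_{j+4}'\equiv5$.

A *step* is a nondecreasing $C^1$ function $\sigma:[0,1]\to[0,1]$ with $\sigma(0)=0$, $\sigma(1)=1$ and $\sigma'(0)=\sigma'(1)=0$. Given a step and a signal $w$, define the $C^1$ signal $\mathcal Qw$ by
$$(\mathcal Qw)((j+s)h)=(1-\sigma(s))\,q_j(w(jh))+\sigma(s)\,q_{j+1}(w((j+1)h)),\qquad s\in[0,1].$$
On vector signals, $\mathcal Q$ acts coordinatewise.

**Lemma 3 (Common Equation).** *Suppose $\tau(\omega,\gamma)\le1$. There are a step $\sigma$ and a function $\psi:\mathbb R^2\to\mathbb R$ with $|\psi|\le5/h$ and modulus $C_\delta\omega$ such that the following holds. For every $R$-Lipschitz scalar signal $w$ with $R\delta\le1/10$, the signal $\nu=\mathcal Qw$ satisfies*
$$|\dot\nu(t)|\le5/h,\qquad|\dot\nu(t)-\psi(t,\nu(t))|\le C_\delta\gamma.$$
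*The constant $C_\delta$ depends only on $\delta$.*

*Proof.* We first choose the step. Put $\hat\omega(s)=\min(\omega(s)+\gamma,\sqrt s)$ and $\mu(\vartheta)=\min(\vartheta,1-\vartheta)$. The function $\hat\omega$ is continuous, concave and nondecreasing, with $\hat\omega(0)=0$. Moreover,
$$\hat\tau:=\int_0^1\frac{d\vartheta}{\hat\omega(\mu(\vartheta))}\le2(1+\sqrt2)<5.$$
Let $\sigma$ be the inverse of $\vartheta\mapsto\hat\tau^{-1}\int_0^\vartheta dr/\hat\omega(\mu(r))$. It is a step, and $\sigma'=\hat\tau\,\hat\omega(\mu(\sigma))\le5$.

Next we recover the increment of $\nu$ over a grid interval from its current value. Let $\Gamma_j=\{(q_j(w),q_{j+1}(w)):w\in\mathbb R\}$. Both coordinates are nondecreasing along this curve. Hence, for $\vartheta\in(0,1)$ and $a\in\mathbb R$, exactly one point $(a_-,a_+)\in\Gamma_j$ satisfies $(1-\vartheta)a_-+\vartheta a_+=a$. Set $S_j(\vartheta,a)=a_+-a_-$, so that $|S_j|\le2\delta\le1$.

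Increments of $a_-$ and $a_+$ along $\Gamma_j$ have the same sign, so $S_j(\vartheta,\cdot)$ is $1/\mu(\vartheta)$-Lipschitz. At a fixed point of $\Gamma_j$, changing $\vartheta'$ to $\vartheta$ changes $a$ by at most $|\vartheta-\vartheta'|$. With $r=|a-a'|+|\vartheta-\vartheta'|$, it follows that
$$|S_j(\vartheta,a)-S_j(\vartheta',a')|\le\min\big(2,\,r/\mu(\vartheta)\big).$$
Define $P_j(\vartheta,a)=\hat\omega(\mu(\vartheta))S_j(\vartheta,a)$, extended continuously by zero to $\vartheta\in\{0,1\}$. Then
$$|P_j(\vartheta,a)-P_j(\vartheta',a')|\le\hat\omega(\mu(\vartheta))\min\big(2,r/\mu(\vartheta)\big)+\hat\omega(r)\le3\hat\omega(r).$$
The last inequality uses monotonicity of $\hat\omega$ when $r\ge\mu(\vartheta)$, and concavity when $r<\mu(\vartheta)$.

Now set $\psi_0((j+s)h,a)=(\hat\tau/h)P_j(\sigma(s),a)$. This function is bounded by $5/h$ and satisfies
$$|\psi_0(\zeta)-\psi_0(\zeta')|\le C_\delta\,\hat\omega(\|\zeta-\zeta'\|).\tag{3}$$
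Within one grid interval, (3) follows from the preceding estimate and $\sigma'\le5$. Across intervals, it follows because $\psi_0$ vanishes at all grid times.

Let $w$ be as in the statement. Consecutive samples differ by at most $Rh\le\delta/10$. By (Q2), one of $q_j,q_{j+1}$ is constant between $w(jh)$ and $w((j+1)h)$. Therefore $(\nu(jh),\nu((j+1)h))\in\Gamma_j$, and differentiating the definition of $\mathcal Q$ gives $\dot\nu=\psi_0(t,\nu)$ exactly.

Finally, we regularize $\psi_0$ by McShane's formula [15]:
$$\psi(\zeta)=\inf_{\zeta'}\big[\psi_0(\zeta')+C_\delta\,\omega(\|\zeta-\zeta'\|)\big].$$
This function has modulus $C_\delta\omega$ and satisfies $\inf\psi_0\le\psi\le\psi_0$. Since $\hat\omega\le\omega+\gamma$, (3) also gives $\psi\ge\psi_0-C_\delta\gamma$. ∎

The staircases have flat pieces, so $\mathcal Q$ distorts derivatives with respect to parameters. Property (Q3) makes this distortion vanish on average.

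**Lemma 4 (Averaging).** *Let $w(t,\zeta)$ be smooth, with $t$ in an interval $[t_-,t_+]$ with integer endpoints. Suppose $\partial_tw$, $\partial_\zeta w$ and $\partial_t\partial_\zeta w$ are bounded by $R$. Then, for every step,*
$$\|\mathcal Qw-w\|\le C_R\delta,\qquad\|\partial_\zeta\mathcal Qw\|\le C_R,\qquad\Big\|\int_{t_-}^t\partial_\zeta(\mathcal Qw-w)\,ds\Big\|\le C_R\delta\,(t_+-t_-),$$
*where $C_R$ is independent of $\delta$ and of the step.*

*Proof.* It suffices to treat scalar $w$. The first two bounds follow from (Q1). Put $a_i=q_i(w(ih,\zeta))$. For $j\le i\le j+5$, (Q1) and $h/\delta=\delta$ give
$$\partial_\zeta a_i=q_i'(w(jh,\zeta))\,\partial_\zeta w(jh,\zeta)+O_R(\delta).$$
With $\bar\sigma=\int_0^1\sigma$, (Q3) then yields
$$\int_{jh}^{(j+5)h}\partial_\zeta\mathcal Qw\,dt=h(1-\bar\sigma)\sum_{i=j}^{j+4}\partial_\zeta a_i+h\bar\sigma\sum_{i=j+1}^{j+5}\partial_\zeta a_i=5h\,\partial_\zeta w(jh,\zeta)+O_R(h\delta).$$
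The integral of $\partial_\zeta w$ over this block has the same expansion. Sum over blocks, noting that an incomplete final block contributes $O_R(h)$. ∎

### B. Realization by Static Feedback

To read the clock from the state, we need exactly one modified trajectory from $\Sigma$ to pass through each point of $\mathcal X\setminus\{0\}$. We first make all nominal trajectories contract at a common rate. The proof of the next lemma is in Appendix A.

**Lemma 5 (Uniform Nominal Flow).** *The feedback $\kappa$ can be modified near $0$, preserving Assumption 1, so that the eigenvalues of $\partial F(0)$ are simple and have real part $-1$. The flow of $F$ then defines a diffeomorphism $\Phi:[0,\infty)\times\Sigma\to\mathcal X\setminus\{0\}$ with*
$$c\le e^t\|\Phi(t,y)\|\le C,\qquad\|e^t\partial\Phi\|\le C,\qquad\|(e^t\partial\Phi)^{-1}\|\le C.$$

From now on $\kappa$ denotes the modified feedback, and $w^0(t,y)=e^t\kappa(\Phi(t,y))$ is the rescaled nominal input. The errors introduced by $\mathcal Q$ could accumulate over an infinite horizon. We use controllability to cancel them exactly at a sequence of times.

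**Lemma 6 (Realization).** *There is a constant $R$ such that the following holds for all sufficiently small $\delta$, uniformly over steps. There is a family of signals $w(t,y)$, $R$-Lipschitz in $t$, for which $\nu=\mathcal Qw$ is $C^1$ and satisfies*
$$\|\nu\|\le R,\qquad\|\partial_y\nu\|\le C,\qquad\|\nu-w^0\|\le C\delta.$$
*Moreover, the solutions of $\dot X=f(X,e^{-t}\nu(t,y))$, $X(0,y)=y$, define a $C^1$ diffeomorphism $X:[0,\infty)\times\Sigma\to\mathcal X\setminus\{0\}$ with*
$$\|X-\Phi\|+\|\partial X-\partial\Phi\|\le C\delta e^{-t}.\tag{4}$$

*Proof.* In the variables $\xi=e^tx$ and $\nu=e^tu$, the plant becomes
$$\dot\xi=\tilde f(t,\xi,\nu):=\xi+e^tf(e^{-t}\xi,e^{-t}\nu).$$
On bounded sets of $(\xi,\nu)$, the derivatives of $\tilde f$ up to order two are bounded uniformly in $t\ge0$. The nominal solution is $\xi^0=e^t\Phi$. By Lemma 5, the functions $w^0$, $\partial_tw^0$, $\partial_yw^0$ and $\partial_t\partial_yw^0$ are bounded.

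Let $A^0,B^0$ be the Jacobians of $\tilde f$ in $\xi$ and $\nu$ along $(\xi^0,w^0)$. Then $\partial_tB^0$ is bounded, and $(A^0,B^0)\to(A+I,B)$ as $t\to\infty$, uniformly in $y$.

By controllability, there is a smooth matrix function $\beta$, supported in $(0,1)$, with
$$\int_0^1e^{(A+I)(1-s)}B\beta(s)\,ds=I.$$
For an integer $\ell\ge1$, let $Z_\ell$ solve $\dot Z=A^0Z+B^0\beta(t-\ell+1)$, with $Z=0$ for $t\le\ell-1$. Choose $\ell_0$ so that $\|Z_\ell(\ell)-I\|\le1/4$ for all $\ell\ge\ell_0$ and all $y$. Divide time into the windows $[0,\ell_0]$ and $[\ell-1,\ell]$ for $\ell>\ell_0$. All estimates below are uniform over these windows.

*One window.* On a window $[t_-,\ell]$, and for $p\in\mathbb R^{n_x}$ with $\|p\|\le\sqrt\delta$, put
$$w(t,y,p)=w^0(t,y)+\beta(t-\ell+1)p.$$
Let $\xi(t,y,p)$ be the solution with input $\mathcal Qw$ and initial value $\xi^0(t_-,y)$. Lemma 4 and Grönwall's inequality show that, for small $\delta$, it exists on the whole window and satisfies
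$$\|\xi-\xi^0\|+\|\mathcal Qw-w^0\|\le C(\delta+\|p\|).\tag{5}$$
Write $\zeta=(y,p)$, $Y=\partial_\zeta\xi$ and $Y^0=(\partial_y\xi^0,Z_\ell)$. The matrices $Y$ and $Y^0$ agree at $t_-$. Subtracting their variational equations, and using (5) and the bound on $\partial_\zeta\mathcal Qw$, gives
$$\|Y(t)-Y^0(t)\|\le C\int_{t_-}^t\|Y-Y^0\|\,ds+C(\delta+\|p\|)+\Big\|\int_{t_-}^tB^0\,\partial_\zeta(\mathcal Qw-w)\,ds\Big\|.$$
The last term is $O(\delta)$, by integration by parts and Lemma 4. Hence
$$\|Y-Y^0\|\le C(\delta+\|p\|).\tag{6}$$

Consider the map $p\mapsto p-\xi(\ell,y,p)+\xi^0(\ell,y)$. For small $\delta$, it is $\frac12$-Lipschitz on $\|p\|\le\sqrt\delta$ by (6), and it moves the origin by $O(\delta)$ by (5). It therefore has a unique fixed point $p(y)=O(\delta)$. By the implicit function theorem and (6), $p$ is smooth and $\partial p=O(\delta)$. With this choice of $p$, the trajectory ends exactly at $\xi^0(\ell,y)$.

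*Joining the windows.* The trajectories match at the endpoints of the windows. The signals $w$ match there too, since $\beta$ vanishes near $0$ and $1$. We obtain a global family $w(t,y)$ with the stated bounds, and a $C^1$ map $X=e^{-t}\xi$. Estimate (4) follows from (5), from (6) for the $y$-derivative, and from the differential equation for the $t$-derivative.

*Invertibility.* Let $D=X\circ\Phi^{-1}-\mathrm{Id}$ on $\mathcal X\setminus\{0\}$. By (4) and Lemma 5, $\|D(x)\|\le C\delta\|x\|$ and $\|\partial D\|\le C\delta$. Also $D=0$ on $\Sigma$. Extended by zero, $D$ is therefore $C\delta$-Lipschitz on $\mathbb R^{n_x}$.

If $C\delta<1$, then $\mathrm{Id}+D$ is a bijection of $\mathbb R^{n_x}$. It fixes $0$ and every point outside $\mathcal X$, so it maps $\mathcal X\setminus\{0\}$ onto itself. Its Jacobian is invertible there, so $X$ is a diffeomorphism. ∎

### C. The Design and Its Optimality

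**Theorem 3 (Construction).** *Under Assumption 1, there are constants $K_0,C_0\ge1$ with the following property. Let $n_z\ge n_u+1$, and let $\omega$ and $\gamma\ge0$ satisfy $\tau(\omega,\gamma)\le1$. Then there is a $K_0$-admissible, $C_0\gamma$-conjugate design of dimension $n_z$ in which $g$ has modulus $C_0\omega$, $\pi$ is a coordinate projection, $V(z)=\|z\|^2$, and*
$$\|E(x)\|\ge\|x\|/K_0.\tag{7}$$
*If $\gamma>0$, then (7) may be replaced by the requirement that $E$ be $C^1$ on all of $\mathcal X$.*

*Proof.* It suffices to treat $n_z=n_u+1$. Further coordinates can be encoded as zero and given the dynamics $\dot z_i=-z_i$.

Fix $\delta$ small enough for Lemma 6, with $R\delta\le1/10$. This choice is independent of $\omega$ and $\gamma$, so we now absorb $\delta$ into the constants. Take $\sigma,\psi$ from Lemma 3, and then $\nu,X$ from Lemma 6.

*Encoder and controller.* Let $M=10\sqrt{n_u}/h$, and write $z=(z_0,z_1,\dots,z_{n_u})$. Define
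$$E(X(t,y))=e^{-t}\big(M,\nu(t,y)\big),\qquad E(0)=0,\qquad\pi(z)=(z_1,\dots,z_{n_u}).$$
The encoder is well defined and is $C^1$ away from $0$, because $X$ is a diffeomorphism. Both $\|X\|$ and $\|E\circ X\|$ are comparable to $e^{-t}$, which proves (7) and continuity at $0$.

We also have $\|\partial(E\circ X)\|\le Ce^{-t}$ and $\|(\partial X)^{-1}\|\le Ce^t$, so $\|\partial E\|\le C$. Since $\mathcal X$ is a connected compact domain with smooth boundary, $E$ is $C$-Lipschitz.

The nonzero closed-loop trajectories are exactly the curves $t\mapsto X(t_0+t,y)$. They remain in $\mathcal X$ and satisfy $\|x_t\|\le Ce^{-t}\|x_0\|$. This proves conditions (i) and (ii).

*Latent field.* Let $v$ be $z_0/M$ clipped to $[0,1]$, and let $\operatorname{sat}$ denote clipping to $[-R,R]$. Put
$$g_0(z)=-z_0,\qquad g_i(z)=-z_i+N(v,z_i),\qquad N(v,a)=v\,\psi\big(-\log v,\operatorname{sat}(a/v)\big),$$
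with $N(0,a)=0$. The choice of $M$ gives $\|g(z)+z\|\le\|z\|/2$. Hence $V=\|z\|^2$ satisfies $\langle\nabla V,g\rangle\le-V$.

Along $X(t,y)$ we have $v=e^{-t}$ and $z_i/v=\nu_i$. The conjugacy residual is therefore zero in coordinate $0$, and equals $e^{-t}(\dot\nu_i-\psi(t,\nu_i))$ in coordinate $i$. By Lemma 3,
$$\|\partial E(x)f^{(\pi)}(x)-g(E(x))\|\le C\gamma\|x\|.\tag{8}$$

To bound the modulus of $g$, take $0\le v'\le v\le1$ and put $r=|v-v'|+|a-a'|$. If $v\le2r$, then $N(v,a)$ and $N(v',a')$ are both $O(r)$. Otherwise $v'\ge v/2$, and the two arguments of $\psi$ differ by $O(r/v)$. In that case
$$|N(v,a)-N(v',a')|\le Cr+Cv\,\omega(r/v)\le C\omega(r).$$
Since $\omega(r)\ge r$, the field $g$ has modulus $C\omega$. This completes the first assertion.

*Smoothing at the origin.* Suppose $\gamma>0$, and let $0<\varepsilon\le\gamma$. Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ near $0$, supported in the $\varepsilon$-ball, and with $\|\nabla\chi\|\le C/\varepsilon$. Replace $E$ by $(1-\chi)E+\chi\cdot(0,\kappa)$.

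The new encoder is $C^1$ and $C$-Lipschitz. Inside the ball both terms of the residual are $O(\varepsilon)$, and outside it nothing changes.

By Lemma 6, the old feedback is within $C\delta\|x\|$ of $\kappa(x)$, with $C$ independent of $\delta$, and hence so is the new one. The eigenvalues of $\partial F(0)$ have real part $-1$. If $\delta$ was fixed small enough, there is thus a fixed quadratic form $W\succ0$ with $\dot W\le-W$ on a fixed small sublevel set, for every such feedback. Choose $\varepsilon$ so that this set contains the $\varepsilon$-ball. Trajectories are unchanged until they enter the set, and they decay at rate $1/2$ afterwards. So (ii) still holds. ∎

Combining the construction with the lower bound answers the question posed in the introduction.

**Corollary 1 (Optimal Conjugacy Error).** *Under Assumption 1, let $n_u<n_z<n_+$ and fix $K\ge K_0$. Consider $K$-admissible designs of dimension $n_z$.*

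*(a) A $0$-conjugate design whose field has modulus $\Lambda\omega$ for some $\Lambda\ge1$ exists if and only if $\int_0^1ds/\omega(s)<\infty$.*

*(b) Let $\gamma^\star(\Lambda)$ be the infimum of the conjugacy error over designs with $\Lambda$-Lipschitz $g$. For $\Lambda\ge C_0$,*
$$\frac{\Lambda}{e^{C\Lambda}-1}\le\gamma^\star(\Lambda)\le\frac{\Lambda}{e^{\Lambda/C_0}-1}.$$
*The same bounds hold if encoders are required to be $C^1$ on all of $\mathcal X$.*

*Proof.* Necessity in (a) and the lower bound in (b) follow from Theorem 1(b) and (1). For sufficiency in (a), apply Theorem 3 to $\lambda\omega$, where $\lambda=\max(1,\tau(\omega,0))$. For the upper bound in (b), put $\lambda=\Lambda/C_0$ and apply Theorem 3 with $\omega(s)=\lambda s$ and $\gamma=\lambda/(e^\lambda-1)$. ∎

**Remark 2 (The Transferred Certificate).** The guarantee in [1] has two limitations: the offset $L\gamma/\rho$, and convergence only towards $E^{-1}(0)$. Neither is present for the designs satisfying (7) and (8). For these, $\overline V=\|E\|^2$ is comparable to $\|x\|^2$, and $\dot{\overline V}\le-(1-C\gamma)\overline V$. For small $\gamma$, the latent certificate thus proves exponential stability of the full state on $\mathcal X$.

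This is consistent with the Taylor expansion argument in [1], because the encoder has a corner at $0$. Some such feature is unavoidable. By Theorem 2(a), a $C^1$ encoder with exponentially small error must have exponentially large curvature $H$.

**Remark 3 (One Coordinate).** If $n_z=1$, condition (iii) forces $zg(z)<0$ for $z\ne0$. Latent solutions are then unique forward in time, for any continuous $g$. By Theorem 1(a), no exact admissible design exists when $n_+\ge2$. For single-input plants with $n_+\ge2$, the dimension two in Theorem 3 is therefore optimal.

## VI. Examples

### A. Cartpole

Consider the cartpole of [1], with cart position $x$ and pole angle $\theta$. Put $p=x+m_pl\theta/(m_c+m_p)$. The linearization at the upright equilibrium is
$$\ddot p=\frac{u}{m_c+m_p},\qquad\ddot\theta=a_1\theta-a_2u,\qquad a_1,a_2>0.$$
The two subsystems are controllable and have disjoint spectra, so $(A,B)$ is controllable. The eigenvalues are $0,0,\pm\sqrt{a_1}$, so $n_+=3$.

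The dimension $n_z=2$ chosen in [1] is thus exactly the case covered by Corollary 1. For the continuous-time cartpole, on any region satisfying Assumption 1, no admissible planar Lipschitz model is exact, and the optimal error is $e^{-\Theta(\Lambda)}$. Exact planar models exist for every Hölder exponent below one.

The experiment in [1] uses a sampled model, which also has three non-stable modes. By Remark 1, no exponentially stabilizing planar design for that model, with Lipschitz encoder and controller, can have zero error.

### B. Single-Input Linear Systems

Let $f(x,u)=Ax+Bu$ be controllable with $n_u=1$. Choose $\kappa(x)=Gx$ so that $A_c=A+BG$ has its spectrum in $\operatorname{Re}s<-1/2$, and let $\mathcal X$ be a Lyapunov ellipsoid. For $k=n_z$ and $\Lambda\ge1$, define
$$E_j(x)=\Lambda^{1-j}GA_c^{j-1}x\quad(1\le j\le k),\qquad\pi(z)=z_1,$$
$$g_j(z)=\Lambda z_{j+1}\quad(j<k),\qquad g_k(z)=-\sum_{j=1}^k\binom k{j-1}\Lambda^{j-k}z_j.$$
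The field $g$ has characteristic polynomial $(s+1)^k$ and Lipschitz constant at most $\Lambda+2^k$. The design is $K$-admissible for some $K$ independent of $\Lambda$. Its only residual is $\Lambda^{1-k}G(A_c+I)^kx$, in the last coordinate. So Theorem 2(b) is sharp in this setting.

For $2\le n_z<n_+$ and fixed large $K$, the optimal error is therefore $\Theta(\Lambda^{1-n_z})$ over linear encoders and $e^{-\Theta(\Lambda)}$ over all encoders. For example, take a chain of $n_x\ge3$ integrators with two latent coordinates. Nonlinear encoding improves the error from order $1/\Lambda$ to exponentially small, although the plant is linear.

## VII. Conclusion and Future Work

For $n_u<n_z<n_+$, the separation time determines, up to constants, which conjugacy errors an admissible continuous-time design can have. The transfer guarantee of [1] can be made lossless in this range, but exact conjugacy requires latent dynamics outside every Osgood class. With Lipschitz dynamics, reaching error $\gamma$ takes a Lipschitz constant of order $\log(1/\gamma)$. The worst-case multi-step prediction error stays bounded away from zero throughout. A latent model can therefore certify stability while being unable to predict its own encoded trajectories.

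Three questions remain open here. We have not determined the best constant in the exponent, or how it depends on the plant. We have not found the optimal error in discrete time. Finally, our designs are built from known dynamics, and we do not know whether training can find them.

## Appendix A. Proof of Lemma 5

Prescribing the local behavior of a stabilizing feedback is a familiar idea, see for example [16]. We give a direct argument for the version needed here.

*Changing the linearization.* Let $G_0=\partial\kappa(0)$. By pole placement, choose $G_1$ so that $A_c=A+BG_1$ has simple eigenvalues with real part $-1$. For $i=0,1$, choose $Q_i\succ0$ with
$$(A+BG_i)Q_i+Q_i(A+BG_i)^{\mathsf T}\prec0.$$
For $s\in[0,1]$, put
$$Q_s=(1-s)Q_0+sQ_1,\qquad G_s=\big((1-s)G_0Q_0+sG_1Q_1\big)Q_s^{-1}.$$
By convexity, the same strict inequality holds for $(G_s,Q_s)$, uniformly in $s$.

Given $\varepsilon>0$, take a smooth $\chi:\mathbb R^{n_x}\to[0,1]$ that equals $1$ near $0$, vanishes for $\|x\|\ge\varepsilon$, and satisfies $\|\nabla\chi(x)\|\le\varepsilon/\|x\|$. A slowly varying function of $\log\|x\|$ has these properties. Replace $\kappa(x)$ by $\kappa(x)+(G_{\chi(x)}-G_0)x$.

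The new closed loop is $(A+BG_{\chi(x)})x+O(\|x\|^2)$. On the unit ball, $W(x)=x^{\mathsf T}Q_{\chi(x)}^{-1}x$ satisfies
$$\dot W\le(-c+C\|x\|+C\varepsilon)\|x\|^2,$$
with constants independent of $\varepsilon$. For small $\varepsilon$, a ball of radius independent of $\varepsilon$ is therefore attracted to $0$. The field is unchanged outside the $\varepsilon$-ball, so every trajectory in $\mathcal X$ reaches the attracted ball. Thus Assumption 1 is preserved.

*Bounds on the flow.* Let $\varphi_t$ be the flow of the new field $F$. By compactness and local exponential stability, $\int_0^\infty\|\varphi_t(x)\|\,dt\le C$ on $\mathcal X$. Each of $\varphi_t(x)$ and $\partial\varphi_t(x)$ solves an equation of the form $\dot U=(A_c+\Delta(t))U$, with $\|\Delta(t)\|\le C\|\varphi_t(x)\|$.

Since $\|e^{tA_c}\|\le Ce^{-t}$ for all real $t$, the function $e^{-tA_c}U$ solves a linear equation whose coefficient has uniformly bounded $L^1$ norm. By Grönwall's inequality, the transition matrix of that equation and its inverse are uniformly bounded. Hence
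$$c\|x\|\le e^t\|\varphi_t(x)\|\le C\|x\|,\qquad\|(e^t\partial\varphi_t(x))^{\pm1}\|\le C.$$

Put $\Phi(t,y)=\varphi_t(y)$. For $a\in\mathbb R$ and $v\in T_y\Sigma$,
$$\partial\Phi(t,y)(a,v)=\partial\varphi_t(y)\big(aF(y)+v\big).$$
The stated bounds follow because $F$ is transverse to the compact set $\Sigma$.

Trajectories from $\Sigma$ never return to $\Sigma$, so $\Phi$ is injective. If the backward orbit of $x\in\mathcal X$ never meets $\Sigma$, then $\|x\|\le Ce^{-t}$ for all $t\ge0$, so $x=0$. Thus $\Phi$ is a diffeomorphism onto $\mathcal X\setminus\{0\}$. ∎
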